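\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,braket}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\begin{document}

\title{Error Exponents of List Decoding for Pure-State Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a classical channel, decoding with large lists attains the sphere-packing exponent. We study what takes its place on pure-state classical-quantum channels. For every such channel, lists of size two attain the same exponent as lists of any larger size, and this exponent drops from infinity to a finite value at the zero-error list capacity. We give an achievability bound in terms of the $p$-th moments of the absolute state overlaps, $1<p\leq 2$. Our main result is a converse for arbitrary codes. It shows that this bound is the exact exponent on an explicit interval of rates starting at the zero-error list capacity. We assume here that the states are not all orthogonal, and either that the absolute overlaps of each state with the others sum to less than $1/10$, or that the channel is binary with overlap at most $0.31$. On this interval the exponent is strictly below the sphere-packing curve. For the trine channel we show that the exponent drops to exactly half a bit, at a rate where the sphere-packing bound is still infinite.
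\end{abstract}

\section{Introduction}

The reliability function of a general classical channel is unknown at low rates, but the problem has a complete solution if the decoder may output a long list: the answer is the sphere-packing exponent~\cite{elias57,sgb,gallager,merhav}. For classical-quantum channels, the reliability function is known above the critical rate~\cite{bh,dalai,renes,liyang}, and so is the capacity under list decoding~\cite{hayashi}. Recently, Dalai, Girardi and Lami~\cite{dgl} found that zero-error list codes for a pure-state channel can fall short of the rate at which the sphere-packing bound diverges. This leaves open how the error probability behaves once the rate exceeds the zero-error list capacity. Here we show that it decays at most exponentially, with an exponent that is the same for all list sizes $L\geq2$. For channels with small overlaps we determine this exponent on an interval of rates.

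\subsection{Notation and preliminaries}

Logarithms are natural, and $h$ is the binary entropy function. A pure-state channel $\WW$ assigns a unit vector $\ket{\psi_a}$ to each letter $a$ of an alphabet $\XX$ of size $q$. A word $\bm x\in\XX^n$ produces the state $\ket{\psi_{\bm x}}=\ket{\psi_{x_1}}\otimes\dots\otimes\ket{\psi_{x_n}}$. We write $A_{ab}=|\braket{\psi_a|\psi_b}|$ and, for $p\geq1$,
\begin{equation}\label{eq:F}
F(p)=\max_P\Big[-\log\sum_{a,b}P_aP_bA_{ab}^p\Big],
\end{equation}
where $P$ ranges over the distributions on $\XX$.

A code is a family of words $\bm x_1,\dots,\bm x_M$, with repetitions allowed. An $L$-list decoder is a POVM $\{D_\ell\}$ indexed by the sets $\ell\subseteq\{1,\dots,M\}$ with $|\ell|\leq L$. Its error probabilities are
\[
\epsilon_i=\sum_{\ell\not\ni i}\braket{\psi_{\bm x_i}|D_\ell|\psi_{\bm x_i}},\qquad \epsilon=\frac1M\sum_i\epsilon_i .
\]
The list size $L$ may be fixed or may depend on $n$ in any way. For $R>0$, the \emph{$L$-list reliability function} $E_L(R)$ is the supremum of $\limsup_n\frac1n\log\frac1\epsilon$ over all sequences of codes and decoders with $\liminf_n\frac1n\log\frac ML\geq R$. The zero-error capacity $C_{0,L}$ is the limit superior of the largest value of $\frac1n\log\frac ML$ compatible with $\epsilon=0$.

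The Gram matrix of a code is $G=(g_{ij})$, with $g_{ij}=\braket{\psi_{\bm x_i}|\psi_{\bm x_j}}$. Our converses rest on the \emph{truncated overlap sum}
\begin{equation}
T_\theta=\sum_{i,j:\ |g_{ij}|\geq\theta}|g_{ij}| ,
\end{equation}
in which the terms with $i=j$ are included.

We use two results from~\cite{dgl}. The first is
\begin{equation}\label{eq:dgl}
C_{0,2}\geq F(1),
\end{equation}
with equality if $A$ is positive semi-definite~\cite[Th.~2, Cor.~8]{dgl}. The second concerns Hermitian matrices $G'$ that are diagonally dominant, meaning that $g'_{ii}\geq\sum_{j\neq i}|g'_{ij}|$ for all $i$. Such a matrix can be written as $V^\dagger V$, where no row of $V$ has more than two non-zero entries~\cite[Appendix]{dgl}; see also~\cite{boman,jlrs}.

\subsection{Sphere-packing bound and list size}

With $\rho_P=\sum_aP_a\ket{\psi_a}\!\bra{\psi_a}$, the sphere-packing exponent of $\WW$ is~\cite{dalai}
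\begin{equation}\label{eq:sp}
\Esp(R)=\sup_{s\geq0}\,\max_P\big[-\log\Tr\rho_P^{1+s}-sR\big].
\end{equation}
It is infinite below a rate $R_\infty$, which can exceed $C_{0,L}$ for every $L$~\cite{dgl}. We first locate the rate at which $E_L$ itself becomes finite. The following lemma adapts the zero-error arguments of~\cite{dgl} to codes with errors.

\begin{lemma}\label{lem:robust}
Fix a code with $M$ codewords. The vectors $\phi_i$ below may lie in any space that contains the output space.
\begin{enumerate}
\item[(a)] If $\phi_1,\dots,\phi_M$ have a diagonally dominant Gram matrix, some $2$-list decoder has $\epsilon_i\leq\|\psi_{\bm x_i}-\phi_i\|^2$ for all $i$.
\item[(b)] If some $L$-list decoder has error probability $\epsilon$, there is a subcode of size $N\geq M/(16L)$ which has a $2$-list decoder with error probability at most $4\epsilon$, and which satisfies
\begin{equation}\label{eq:T}
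T_\theta\leq6N\qquad\text{for all }\theta>0\text{ with }\theta\geq8\epsilon .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write the Gram matrix of the $\phi_i$ as $V^\dagger V$ as above. An isometry on their span maps $\phi_i$ to the $i$-th column of $V$. Measure in the standard basis and output the support of the observed row; outside the span, output the empty list. The operator $\bar D_i=\sum_{\ell\not\ni i}D_\ell$ annihilates $\phi_i$. Hence $\epsilon_i=\|\bar D_i^{1/2}(\psi_{\bm x_i}-\phi_i)\|^2\leq\|\psi_{\bm x_i}-\phi_i\|^2$.

(b) Dilate the decoder to orthogonal projectors $\Pi_\ell$, and put
\[
\phi_i=\sum_{\ell\ni i}\Pi_\ell\psi_{\bm x_i},\qquad \xi_i=\psi_{\bm x_i}-\phi_i .
\]
Then $\|\xi_i\|^2=\epsilon_i=1-\|\phi_i\|^2$. Keep only the $M'\geq M/2$ indices with $\epsilon_i\leq2\epsilon$. Summing over these indices, the Cauchy--Schwarz inequality gives
\[
\sum_{i,j}|\braket{\phi_i|\phi_j}|\leq\sum_\ell\Big(\sum_{i\in\ell}\|\Pi_\ell\psi_{\bm x_i}\|\Big)^2\leq LM'.
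\]
Select each index independently with probability $t=1/(4L)$. Then delete every selected $i$ for which the sum of $|\braket{\phi_i|\phi_j}|$ over the other selected $j$ exceeds $1/2$. On average, at least $tM'-2t^2LM'=M'/(8L)$ indices survive. So there is a subcode of size $N\geq M/(16L)$ in which
\begin{equation}\label{eq:half}
\sum_{j\neq i}|\braket{\phi_i|\phi_j}|\leq\frac12\qquad\text{for all } i .
\end{equation}
If $\epsilon\leq1/4$, then $\|\phi_i\|^2\geq1/2$, and (a) gives a decoder with error probability at most $2\epsilon$. If $\epsilon>1/4$, any decoder will do.

By~\eqref{eq:half}, the Gram matrix of the surviving $\phi_i$ has norm at most $3/2$. The numbers $z_{ij}=\braket{\phi_i|\xi_j}$ therefore satisfy $\sum_i|z_{ij}|^2\leq3\epsilon$. Expand
\[
g_{ij}=\braket{\phi_i|\phi_j}+z_{ij}+\bar z_{ji}+\braket{\xi_i|\xi_j},
\]
and use $|z|\leq\theta/8+2|z|^2/\theta$ and $|\braket{\xi_i|\xi_j}|\leq2\epsilon\leq\theta/4$. Whenever $|g_{ij}|\geq\theta$, we obtain
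\[
\frac{|g_{ij}|}2\leq|g_{ij}|-\frac\theta2\leq|\braket{\phi_i|\phi_j}|+\frac2\theta\big(|z_{ij}|^2+|z_{ji}|^2\big).
\]
Summing gives $T_\theta/2\leq3N/2+12N\epsilon/\theta\leq3N$.
\end{proof}

\begin{thm}\label{thm:general}
For every pure-state channel and every $L\geq2$, fixed or depending on $n$, we have $E_L(R)=E_2(R)$ for all $R>0$. Moreover,
\begin{equation}
\begin{aligned}
E_L(R)&=\infty&&\text{if }R<C_{0,2},\\
E_L(R)&\leq C_{0,2}&&\text{if }R>C_{0,2}.
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Lemma~\ref{lem:robust}(b) gives $E_2\geq E_L$. Repeating each word of a $2$-list code $\lfloor L/2\rfloor$ times gives the reverse inequality. The claim for $R<C_{0,2}$ follows from the definitions.

Now apply~\eqref{eq:dgl} to $\WW^{\otimes n}$, with the empirical distribution of a code as input. It shows that every code of size $N$ has $T_0\geq N^2\e^{-nC_{0,2}}$. For $\theta=\frac12\e^{-nC_{0,2}}$ we get $T_\theta\geq T_0-N^2\theta\geq N^2\theta$. If $\epsilon\leq\theta/8$, the subcode in~\eqref{eq:T} thus has $N\leq6/\theta$, so that $M\leq192\,L\,\e^{nC_{0,2}}$. At any rate above $C_{0,2}$ we must therefore have $\epsilon>\theta/8$ for all large $n$.
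\end{proof}

For comparison, the following is known for classical channels:
\begin{itemize}
\item random codes with list size $L$ attain the sphere-packing expression with $s$ restricted to $[0,L]$~\cite{gallager,merhav};
\item for $R>R_\infty$, $E_L(R)$ tends to $\Esp(R)$ as $L\to\infty$~\cite{sgb,gallager};
\item $C_{0,L}$ tends to $R_\infty$~\cite{elias88}.
\end{itemize}

For pure-state channels, the achievability bounds of Burnashev and Holevo~\cite{bh} do not meet the converse of~\cite{dalai} below the critical rate. We consider instead the function
\begin{equation}\label{eq:Estar}
E_*(R)=\sup_{1<p\leq2}\frac{F(p)-R}{p-1},
\end{equation}
and prove the following for every $L\geq2$:
\begin{itemize}
\item $E_L\geq E_*$ for all pure-state channels (Theorem~\ref{thm:ach});
\item if $0<\max_a\sum_{b\neq a}A_{ab}<1/10$, then $E_L=E_*<\Esp$ on an explicit interval with left endpoint $C_{0,2}$ (Theorem~\ref{thm:exact});
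\item for a fixed alphabet, the fraction of the rates between $C_{0,2}$ and the capacity that this interval covers tends to one as the overlaps tend to zero (Remark~\ref{rem:range});
\item for binary channels, such an interval exists whenever the overlap lies in $(0,0.31]$ (Theorem~\ref{thm:binary});
\item if all $A_{ab}$ with $a\neq b$ have the same value in $(0,1)$, as for the trine, then $E_L(R)\to F'(1)$ as $R\downarrow C_{0,2}$ (Proposition~\ref{prop:equi}).
\end{itemize}

\section{Main results}

Wherever $F$ is differentiable, we set
\begin{equation}
R_*(p)=F(p)-(p-1)F'(p).
\end{equation}
At the rate $R_*(p)$, the line indexed by $p$ in~\eqref{eq:Estar} takes the value $F'(p)$. For $1\leq p<2$, we say that $\WW$ has \emph{$p$-small overlaps} if
\begin{equation}\label{eq:small}
\sum_{b\neq a}A_{ab}^{2-p}\leq\frac1{10}\qquad\text{for all }a\in\XX .
\end{equation}
The condition is preserved when $p$ decreases. If it holds strictly at $p=1$, it holds for some $p>1$.

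For these channels $F$ is explicit. For any $p\geq1$, the matrix $B=(A_{ab}^p)$ has off-diagonal row sums at most $1/10$, so its eigenvalues are at least $9/10$. Let $\bm1$ be the all-ones vector. The map $y\mapsto\bm1+y-By$ is a contraction of the cube $[0.9,1]^{\XX}$ into itself. Its fixed point is $y=B^{-1}\bm1$, and hence
\begin{equation}\label{eq:y}
0.9\leq y_a\leq1,\qquad\sum_{b\neq a}B_{ab}y_b=1-y_a .
\end{equation}
Put $Q=1/\sum_ay_a$. Every distribution $P$ has $P^\intercal By=1$, so the Cauchy--Schwarz inequality gives $P^\intercal BP\geq Q$, with equality at $P=Qy$. Thus $F$ is smooth on $[1,\infty)$, and
\begin{equation}\label{eq:Fexplicit}
\begin{aligned}
F(p)&=-\log Q=\log\big(\bm1^\intercal B^{-1}\bm1\big),\\
F'(p)&=Q\sum_{a,b}y_ay_bB_{ab}\log\frac1{A_{ab}} .
\end{aligned}
\end{equation}
In sums of this kind we omit the terms with $A_{ab}=0$.

\subsection{Achievability bound}

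\begin{thm}\label{thm:ach}
Let $\WW$ be any pure-state channel and let $1<p\leq2$. For all $n$ and $M$, there are a code of length $n$ and size $M$ and a $2$-list decoder with
\begin{equation}\label{eq:ach}
\epsilon\leq\big(8M\e^{-nF(p)}\big)^{1/(p-1)} .
\end{equation}
Consequently $E_L(R)\geq E_*(R)$ for all $L\geq2$.
\end{thm}

\begin{proof}
Draw $2M$ words with i.i.d.\ letters from the optimal $P$ in~\eqref{eq:F}. For some realization, $\sum_{i\neq j}|g_{ij}|^p\leq4M^2\e^{-nF(p)}$. Keep the $M$ words with the smallest row sums. If $\theta$ denotes the right-hand side of~\eqref{eq:ach}, they satisfy
\begin{equation}\label{eq:exp}
\sum_{j\neq i}|g_{ij}|^p\leq4M\e^{-nF(p)}=\tfrac12\theta^{p-1}\qquad\text{for all }i .
\end{equation}
Let $G'$ be obtained from $G$ by setting to zero the off-diagonal entries of modulus less than $\theta$. The retained entries obey $|g|\leq\theta^{1-p}|g|^p$, and the removed ones obey $|g|^2\leq\theta^{2-p}|g|^p$. By~\eqref{eq:exp},
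\[
\sum_{j\neq i}|g'_{ij}|\leq\frac12,\qquad\|G-G'\|_2^2\leq\frac{M\theta}2 ,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. So $G'$ is diagonally dominant, with eigenvalues at least $1/2$. If $Gu=\lambda u$ and $G'v=\lambda'v$, then
\[
u^\dagger\big(\sqrt G-\sqrt{G'}\big)v=\frac{u^\dagger(G-G')v}{\sqrt\lambda+\sqrt{\lambda'}} .
\]
Summing the squared moduli over two eigenbases, we find $\|\sqrt G-\sqrt{G'}\|_2^2\leq2\|G-G'\|_2^2\leq M\theta$.

Up to an isometry, the code states are the columns of $\sqrt G$. Apply Lemma~\ref{lem:robust}(a) with the columns of $\sqrt{G'}$ as the vectors $\phi_i$. This gives $\epsilon\leq\theta$.
\end{proof}

\begin{rem}
At $p=2$ we obtain the straight part $F(2)-R$ of the random coding bound of~\cite{bh}. As $p\downarrow1$, the line in~\eqref{eq:Estar} becomes vertical at the zero-error rate $F(1)$ of~\cite{dgl}. In between, the second list entry removes the effect of all overlaps above $\theta$, and only the smaller overlaps cause errors.
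\end{rem}

\subsection{Converse bound}

\begin{thm}\label{thm:conv}
Let $\WW$ have $p$-small overlaps for some $1\leq p<2$. Then, for every $L$,
\begin{equation}
E_L(R)\leq F'(p)\qquad\text{for all }R>R_*(p).
\end{equation}
\end{thm}

In view of~\eqref{eq:T}, we have to show that no code has a much smaller $T_\theta$ than a random code. For $\theta=0$, this is deduced in~\cite{dgl} from the positivity of $A^{\otimes n}$. Truncation does not preserve that positivity, so we construct another positive semi-definite kernel, which vanishes on distant pairs. We begin with binary words divided into blocks.

\begin{lemma}\label{lem:binary}
Let $0\leq K_\alpha\leq m_\alpha$ be integers, with $\alpha$ in a finite set. Take any $N$ words in $\prod_\alpha\{0,1\}^{2m_\alpha}$, and let $\Delta_\alpha^{ij}$ be the Hamming distance between the $i$-th and the $j$-th word in block $\alpha$. Then
\begin{equation}\label{eq:binary}
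\sum_{\substack{i,j:\\ \Delta^{ij}_\alpha\leq2K_\alpha\,\forall\alpha}}\prod_\alpha\binom{2m_\alpha}{\Delta_\alpha^{ij}}^{-\frac12}\geq N^2\prod_\alpha\frac{\binom{m_\alpha}{K_\alpha}}{(m_\alpha+1)4^{m_\alpha}} .
\end{equation}
\end{lemma}

\begin{proof}
Consider one block and drop the index $\alpha$. We may assume $K\leq m/2$, since otherwise the inequality for $m-K$ is stronger. Let $\varphi(w)$ be the coefficient of $\zeta^K$ in
\[
(1+\zeta)^{m-w/2}(1-\zeta)^{w/2}.
\]
It is a real polynomial in $w$ of degree at most $K$, with $\varphi(0)=\binom mK$. We claim that
\begin{equation}\label{eq:fourth}
4^{-m}\sum_{w=0}^{2m}\binom{2m}w\varphi(w)^4\leq(m+1)^2\binom mK^2 .
\end{equation}
This is clear for $K=0$. Otherwise put $\varrho^2=K/(m-K)\leq1$. For $0\leq w\leq2m$, the generating function is analytic in the unit disc and continuous on its closure. Cauchy's formula and Jensen's inequality give
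\[
\varphi(w)^4\leq\varrho^{-4K}\,\mathbb E\big[|1+\zeta|^{2(2m-w)}|1-\zeta|^{2w}\big],
\]
with $\zeta$ uniform on the circle of radius $\varrho$. On this circle, $|1+\zeta|^2+|1-\zeta|^2=2(1+\varrho^2)$. By the binomial theorem, the left-hand side of~\eqref{eq:fourth} is at most
\[
\varrho^{-4K}(1+\varrho^2)^{2m}=\e^{2mh(K/m)}.
\]
Since $\e^{mh(K/m)}\leq(m+1)\binom mK$, the claim follows.

For $\bm v\in\{0,1\}^{2m}$ of Hamming weight $|\bm v|$, define
\[
f(\bm v)=\frac{\varphi(|\bm v|)^2}{\binom mK},\qquad
\kappa(\bm z)=4^{-m}\sum_{\bm v}f(\bm v)(-1)^{\bm v\cdot\bm z}.
\]
The function $f$ is non-negative and symmetric, and has degree at most $2K$. Hence $\kappa(\bm z)$ depends only on $|\bm z|$ and vanishes for $|\bm z|>2K$. Parseval's identity and~\eqref{eq:fourth} give $\sum_{\bm z}\kappa(\bm z)^2\leq(m+1)^2$, and therefore
\begin{equation}\label{eq:kappa}
|\kappa(\bm z)|\leq(m+1)\binom{2m}{|\bm z|}^{-1/2}.
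\end{equation}

Now let $f$ and $\kappa$ denote the products of these functions over the blocks. For words $\bm z_1,\dots,\bm z_N$,
\[
\sum_{i,j}\kappa(\bm z_i\oplus\bm z_j)=\prod_\alpha4^{-m_\alpha}\sum_{\bm v}f(\bm v)\Big(\sum_i(-1)^{\bm v\cdot\bm z_i}\Big)^2 .
\]
Keep only the term $\bm v=\bm0$ on the right, and use~\eqref{eq:kappa} on the left. This yields~\eqref{eq:binary}.
\end{proof}

\begin{rem}
The last step is Delsarte's method~\cite{delsarte}, which has been applied to classical error exponents through distance distributions~\cite{litsyn,barg}. The bounds of~\cite{mrrw,litsyn} square a Krawtchouk polynomial in the distance variable. Here $\varphi$ is a Krawtchouk polynomial for half the block length, evaluated at half the dual weight. Its square gives a kernel that vanishes beyond distance $2K$, and~\eqref{eq:binary} is tight for the full cube up to a polynomial factor when all $K_\alpha\leq m_\alpha/2$.
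\end{rem}

We pass to general alphabets by averaging over binary subcubes, in the manner of the Elias--Bassalygo argument. For a distribution $\pi$ on $\XX^2$, let $I(\pi)$ be its mutual information, and let $d(\pi)=\sum_{\pi_{ab}>0}\pi_{ab}\log(1/A_{ab})$.

\begin{lemma}\label{lem:types}
Let $\pi$ be a symmetric distribution on $\XX^2$ with marginal $P$, such that $n\pi$ has integer entries and $d(\pi)<\infty$. Suppose that
\begin{equation}\label{eq:adm}
\e\sum_{b\neq a:\ \pi_{ab}>0}\frac{P_aP_bA_{ab}^2}{\pi_{ab}}\leq\pi_{aa}\qquad\text{for all }a .
\end{equation}
Then, for $\theta=\e^{-nd(\pi)}$, any $N$ words of composition $P$ satisfy
\begin{equation}\label{eq:types}
T_\theta\geq(n+1)^{-2q^2}N^2\,\e^{-n[I(\pi)+d(\pi)]} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of all words of composition $P$, and put $n_a=nP_a$. The index $\alpha$ runs over the unordered pairs $\{a,b\}$ with $a\neq b$ and $\pi_{ab}>0$. Set $A_\alpha=A_{ab}$ and
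\[
K_\alpha=n\pi_{ab},\qquad m_\alpha=K_\alpha+\big\lfloor\e\,n_an_bA_\alpha^2/K_\alpha\big\rfloor .
\]
By~\eqref{eq:adm} we have $\sum_{\alpha\ni a}m_\alpha\leq n_a$, and by construction
\begin{equation}\label{eq:mK}
K_\alpha(m_\alpha-K_\alpha+1)\geq\e\,n_an_bA_\alpha^2 .
\end{equation}

A \emph{pattern} is a labelling of the $n$ positions in which each pair $\alpha$ is used $2m_\alpha$ times and each letter $a$ is used $n_a-\sum_{\alpha\ni a}m_\alpha$ times. A word \emph{fits} a pattern if it equals $a$ on the positions labelled $a$, and contains $m_\alpha$ copies of each letter of $\alpha$ on the positions labelled $\alpha$. The words that fit a given pattern can thus be read as binary words with one block for each $\alpha$. By symmetry, every word of $\mathcal S$ fits a uniformly random pattern with probability
\begin{equation}\label{eq:beta}
\beta=\frac1{|\mathcal S|}\prod_\alpha\binom{2m_\alpha}{m_\alpha}\geq\frac1{|\mathcal S|}\prod_\alpha\frac{4^{m_\alpha}}{2m_\alpha+1}.
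\end{equation}

Say that $(\bm x,\bm x')$ has \emph{profile} $\bm k=(k_\alpha)$ if, for each $\alpha=\{a,b\}$, the letter pairs $(a,b)$ and $(b,a)$ occur $k_\alpha$ times each, and the words agree elsewhere. Two words that fit a common pattern have a profile, and their distance in block $\alpha$ is $2k_\alpha$.

Suppose that $(\bm x,\bm x')$ has profile $\bm k$, and condition on the event that $\bm x$ fits. Then $\bm x'$ fits exactly when every position $t$ with $x_t\neq x'_t$ is labelled $\{x_t,x'_t\}$. The labels on the positions where $\bm x$ equals $a$ are uniformly arranged, independently for different $a$. So the conditional probability that $\bm x'$ fits is
\[
\prod_\alpha(m_\alpha)_{k_\alpha}^2\Big/\prod_a(n_a)_{k_a},\qquad k_a=\sum_{\alpha\ni a}k_\alpha ,
\]
where $(m)_k=m!/(m-k)!$.

Apply Lemma~\ref{lem:binary} to the codewords that fit the random pattern, and take expectations. The mean square of their number is at least $\beta^2N^2$. On the left-hand side, use $\binom{2m}{2k}^{-1/2}\leq\binom mk^{-1}$. After dividing by $\beta$ and inserting~\eqref{eq:beta}, we arrive at
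\begin{equation}\label{eq:avg}
{\sum_{i,j}}'\,w(\bm k^{ij})\geq(n+1)^{-q^2}\frac{N^2}{|\mathcal S|}\prod_\alpha\binom{m_\alpha}{K_\alpha}.
\end{equation}
Here the primed sum is over the pairs of codewords that have a profile $\bm k^{ij}\leq\bm K$ entrywise, and
\[
w(\bm k)=\prod_\alpha k_\alpha!\,(m_\alpha)_{k_\alpha}\Big/\prod_a(n_a)_{k_a}.
\]

We now compare $w$ with the overlaps. For $k\leq K$, the ratio $K!/k!$ is the product of the $K-k$ largest factors of $K!$, so it is at least $(K/\e)^{K-k}$. Together with~\eqref{eq:mK}, this gives, for $\bm k\leq\bm K$,
\[
\begin{aligned}
\frac{w(\bm K)}{w(\bm k)}&\geq\prod_{\alpha=\{a,b\}}\Big(\frac{K_\alpha(m_\alpha-K_\alpha+1)}{\e\,n_an_b}\Big)^{K_\alpha-k_\alpha}\\
&\geq\prod_\alpha A_\alpha^{2(K_\alpha-k_\alpha)} .
\end{aligned}
\]
A pair with profile $\bm k$ has $|g_{ij}|=\prod_\alpha A_\alpha^{2k_\alpha}$, while $\theta=\prod_\alpha A_\alpha^{2K_\alpha}$. Hence every pair in the primed sum satisfies both $|g_{ij}|\geq\theta$ and $|g_{ij}|\geq\theta\,w(\bm k^{ij})/w(\bm K)$. By~\eqref{eq:avg},
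\[
T_\theta\geq(n+1)^{-q^2}\,\theta\,\frac{N^2}{|\mathcal S|}\cdot\frac{\prod_a(n_a)_{K_a}}{\prod_\alpha(K_\alpha!)^2},
\]
where $K_a=\sum_{\alpha\ni a}K_\alpha$. The last fraction counts the words that have joint composition $\pi$ with a given word of $\mathcal S$. By the standard estimates for types~\cite[Ch.~2]{ck}, it is at least $(n+1)^{-q^2}|\mathcal S|\,\e^{-nI(\pi)}$.
\end{proof}

We also need a suitable $\pi$ for every composition, including those far from the optimal one. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:coupling}
Let $\WW$ have $p$-small overlaps. Every distribution $P$ on $\XX$ is the marginal of a symmetric distribution $\pi$ such that:
\begin{enumerate}
\item[(i)] for $a\neq b$, $\pi_{ab}$ equals either $0$ or $Qy_ay_bB_{ab}$;
\item[(ii)] \eqref{eq:adm} holds with $0.97\,\pi_{aa}$ on its right-hand side;
\item[(iii)] $d(\pi)\leq F'(p)$ and $I(\pi)+d(\pi)\leq R_*(p)$.
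\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Put $\theta=\e^{-nF'(p)}$. Any code of size $N$ contains at least $N/(n+1)^q$ words of a common composition $P$. Take $\pi$ from Lemma~\ref{lem:coupling}, round its off-diagonal entries down to multiples of $1/n$, and adjust the diagonal so that the marginal is still $P$.

By (i), the non-zero off-diagonal entries come from a finite set that does not depend on $P$. By (ii), the rounded distribution therefore satisfies~\eqref{eq:adm} for all large $n$, uniformly in $P$. Rounding does not increase $d(\pi)$, and it changes $I(\pi)$ by $o(1)$, again uniformly. Finally, a truncated overlap sum can only grow when we add codewords or lower the threshold. Lemma~\ref{lem:types} and (iii) thus show that every code of size $N$ has
\begin{equation}\label{eq:lower}
T_\theta\geq N^2\,\e^{-nR_*(p)-o(n)} .
\end{equation}

If a code of size $M$ has an $L$-list decoder with $\epsilon\leq\theta/8$, we can apply~\eqref{eq:lower} to the subcode of Lemma~\ref{lem:robust}(b). By~\eqref{eq:T},
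\[
\frac ML\leq16N\leq96\,\e^{nR_*(p)+o(n)} .
\]
At any rate above $R_*(p)$ we therefore have $\epsilon>\theta/8$ for all large $n$.
\end{proof}

\subsection{Matching bounds}

The two bounds meet at the points $(R_*(p),F'(p))$. This gives our main result.

\begin{thm}\label{thm:exact}
Let $\WW$ have $\bar p$-small overlaps for some $1<\bar p<2$, and suppose that its states are not all mutually orthogonal. Then $R_*$ is an increasing bijection from $(1,\bar p]$ onto $(C_{0,2},R_*(\bar p)]$. At each rate $R=R_*(p)$ in this interval, and for every $L\geq2$,
\begin{equation}\label{eq:exact}
E_L(R)=E_*(R)=F'(p)<\Esp(R).
\end{equation}
\end{thm}

\begin{proof}
Since $A$ is positive definite, $R_*(1)=F(1)=C_{0,2}$. We next show that $F''<0$. Let $S=\e^F=\bm1^\intercal B^{-1}\bm1$. Differentiating twice in $p$,
\[
S''=-y^\intercal B''y+2(B'y)^\intercal B^{-1}(B'y).
\]
The entries of $B'$ and $B''$ are $B_{ab}\log A_{ab}$ and $B_{ab}\log^2A_{ab}$. By the Cauchy--Schwarz inequality and~\eqref{eq:y},
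\[
(B'y)_a^2\leq(1-y_a)(B''y)_a\leq\tfrac19\,y_a(B''y)_a .
\]
As $\|B^{-1}\|\leq10/9$, we get $S''\leq-(1-\frac{20}{81})\,y^\intercal B''y$. This is negative because some $A_{ab}$ lies in $(0,1)$. Hence $F''<0$ and $R_*'(p)=-(p-1)F''(p)>0$ for $p>1$.

Now let $R=R_*(p)$ with $1<p\leq\bar p$. Theorem~\ref{thm:ach} gives $E_L(R)\geq E_*(R)\geq F'(p)$. For $1\leq p'<p$ we have $R>R_*(p')$, so Theorem~\ref{thm:conv} gives $E_L(R)\leq F'(p')$. Letting $p'\uparrow p$ proves both equalities.

For the strict inequality, take $s=1/(p-1)$ and $P=Qy$ in~\eqref{eq:sp}. We show in the Appendix that
\begin{equation}\label{eq:HY}
-\log\Tr\rho_P^{1+s}>sF(p).
\end{equation}
It follows that $\Esp(R)>s(F(p)-R)=F'(p)$.
\end{proof}

\begin{rem}
Expanding~\eqref{eq:exact} at $p=1$ describes the exponent just after its drop from infinity. As $\eta\downarrow0$,
\[
E_L(C_{0,2}+\eta)=F'(1)-\sqrt{2|F''(1)|\,\eta}+O(\eta).
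\]
\end{rem}

\begin{rem}\label{rem:range}
Fix $q$ and let $c=\max_{a\neq b}A_{ab}$ tend to zero. This happens, for example, for any finite constellation of distinct coherent states as its amplitude grows. We may choose $\bar p$ so that $(q-1)c^{2-\bar p}=1/10$. Then $c^{\bar p}=O(c^2)$, and~\eqref{eq:y} and~\eqref{eq:Fexplicit} give
\[
\log q-R_*(\bar p)=O\Big(c^2\log\frac1c\Big),\qquad\log q-C_{0,2}\geq\frac cq .
\]
The capacity is at most $\log q$. So Theorem~\ref{thm:exact} covers all but a fraction $O(c\log\frac1c)$ of the rates between $C_{0,2}$ and the capacity.
\end{rem}

\section{Binary and Trine Channels}

Suppose now that $A_{ab}=c\in(0,1)$ for all $a\neq b$. Then $B$ is positive definite and the uniform distribution is optimal in~\eqref{eq:F}. Thus $C_{0,2}=F(1)$, and
\begin{equation}\label{eq:equi}
\begin{gathered}
F(p)=\log\frac q{1+(q-1)c^p},\qquad F'(p)=\delta\log\frac1c,\\
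\text{where}\quad\delta=\frac{(q-1)c^p}{1+(q-1)c^p}.
\end{gathered}
\end{equation}
For $q=2$ we can use Lemma~\ref{lem:binary} directly, which allows larger overlaps and gives a longer interval.

\begin{thm}\label{thm:binary}
Consider a binary pure-state channel with overlap $0<c\leq0.31$. Let $\delta_0\in(0,1)$ solve $h(\delta_0)=2\delta_0\log\frac1c$. Then $\delta_0<c/(1+c)$. For $\delta_0\leq\delta<c/(1+c)$ and every $L\geq2$,
\begin{equation}
E_L\Big(\log2-h(\delta)+\delta\log\frac1c\Big)=\delta\log\frac1c ,
\end{equation}
and this is strictly less than $\Esp$ at the same rate.
\end{thm}

\begin{proof}
With $\delta$ as in~\eqref{eq:equi}, we have $h(\delta)=p\delta\log\frac1c+\log(1+c^p)$. So the rate in the statement is $R_*(p)$, and it is strictly increasing in $p$.

Since $h(\delta)/\delta$ decreases, $\delta\geq\delta_0$ is equivalent to $h(\delta)\leq2\delta\log\frac1c$. This fails at $p=2$. At $p=1$, its strict form reads $(1+\frac1c)\log(1+c)<\log\frac1c$. The left-hand side increases with $c$ and the right-hand side decreases, and at $c=0.31$ they are about $1.141$ and $1.171$. The stated range of $\delta$ therefore corresponds to an interval $1<p\leq\bar p$ with $\bar p<2$.

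Fix $\delta$ in this range. By appending a common letter to all words, we may assume $n=2m$. Put $K=\lfloor\delta m\rfloor$. The sequence $\binom n\Delta^{-1/2}c^{-\Delta}$ is log-convex in $\Delta$, so on $0\leq\Delta\leq2K$ it is largest at an endpoint. As $\delta\geq\delta_0$, this gives
\[
\binom n\Delta^{-1/2}\leq c^\Delta\,\e^{n[\delta\log(1/c)-h(\delta)/2]+o(n)} .
\]
For one block, the right-hand side of~\eqref{eq:binary} is $N^2\e^{n[h(\delta)/2-\log2]+o(n)}$. Hence~\eqref{eq:lower} holds with $\theta=c^{\delta n}$. We conclude as in the proofs of Theorems~\ref{thm:conv} and~\ref{thm:exact}.
\end{proof}

Theorem~\ref{thm:binary} covers two antipodal coherent states with mean photon number at least $0.6$. As a numerical example, take $c=0.1$ and express rates and exponents in bits. The interval runs from about $0.862$ to $0.911$, and along it the exponent falls from $0.302$ to $0.089$. At its left end the sphere-packing exponent is $0.862$.

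For larger overlaps we can still find the value to which the exponent drops, by an argument of Plotkin type.

\begin{prop}\label{prop:equi}
Let $A_{ab}=c\in(0,1)$ for all $a\neq b$, and let $L\geq2$. For every $p\geq1$ and $R>F(p)$ we have $E_L(R)\leq F'(p)$. Moreover,
\begin{equation}\label{eq:jump}
\lim_{R\downarrow C_{0,2}}E_L(R)=\frac{(q-1)c}{1+(q-1)c}\log\frac1c .
\end{equation}
\end{prop}

\begin{proof}
Put $\tau=F'(p)$. The matrix $\tau B+B'$ annihilates $\bm1$, and it is a positive multiple of the identity on the orthogonal complement of $\bm1$. Tensor it with copies of $B$ on the other positions, and sum over the $n$ choices of position. The result is a positive semi-definite kernel on $\XX^n$, which shows that every code satisfies
\[
\sum_{i,j}|g_{ij}|^p\big(n\tau+\log|g_{ij}|\big)\geq0 .
\]
Also $B\geq\e^{-F(p)}\bm1\bm1^\intercal$, so a code of size $N$ has $\sum_{i,j}|g_{ij}|^p\geq N^2\e^{-nF(p)}$. Add the two inequalities and discard the negative terms. With $\theta=\e^{-n\tau-1}$, we obtain
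\[
(n\tau+1)\,T_\theta\geq N^2\e^{-nF(p)} .
\]
The first claim now follows from Lemma~\ref{lem:robust}(b). At $p=1$ it bounds the limit in~\eqref{eq:jump} by $F'(1)$. By Theorem~\ref{thm:ach}, the limit is at least $(F(p)-F(1))/(p-1)$ for all $1<p\leq2$, and this tends to $F'(1)$ as $p\downarrow1$.
\end{proof}

The trine channel has $q=3$ and $c=1/2$. As shown in~\cite{dgl}, it has $C_{0,L}=\log\frac32$ for $L\geq2$, while $\Esp$ is infinite at all rates below the capacity $\log2$. Here $R_*(p)=\log3-h(\delta)$. For $R=\log3-h(\delta)$ with $\frac13\leq\delta<\frac12$, and every $L\geq2$, Theorem~\ref{thm:ach} and Proposition~\ref{prop:equi} give
\begin{equation}
\delta\log2\leq E_L(R)\leq\Big(1-\frac{\e^R}3\Big)\log2 .
\end{equation}
Both sides tend to $\frac12\log2$ as $R\downarrow\log\frac32$. Thus the exponent drops from infinity to exactly half a bit, even with exponentially long lists. The two bounds do not coincide at higher rates. Whether $E_L=E_*$ holds on an interval above $C_{0,2}$ for the trine, or for binary channels with large overlap, remains open.

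\appendix

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Write $P_a=Qr_a$, so that $\sum_ar_a=\sum_ay_a$. Call a letter \emph{typical} if $0.3\leq r_a\leq2$, and let $\nu$ be the number of atypical letters. For $a\neq b$, put $\gamma_{ab}=y_ay_bB_{ab}$ if both letters are typical, and $\gamma_{ab}=0$ otherwise. Let
\[
u_a=\sum_{b\neq a}\gamma_{ab},\qquad\gamma_{aa}=r_a-u_a,\qquad\pi=Q\gamma .
\]
By~\eqref{eq:y}, $u_a\leq u_a^*:=y_a(1-y_a)\leq0.09$, and $u_a=0$ for atypical $a$. So $\gamma_{aa}\geq0.7\,r_a$ for all $a$. Hence $\pi$ is a symmetric distribution with marginal $P$, and it satisfies (i).

For atypical $a$, the sum in~\eqref{eq:adm} is empty. For typical $a$, \eqref{eq:small} bounds the left-hand side of~\eqref{eq:adm} by
\[
\e\,Qr_a\,\frac2{0.81}\sum_{b\neq a}A_{ab}^{2-p}\leq0.672\,Qr_a\leq0.97\,\pi_{aa}.
\]
This proves (ii).

The sum defining $d(\pi)$ is the sum for $F'(p)$ in~\eqref{eq:Fexplicit}, without the terms that involve an atypical letter. So $d(\pi)\leq F'(p)$. Using $t\log\frac1t\leq\frac1\e$ with $t=A_{ab}^{2p-2}$, we get $(p-1)B_{ab}\log\frac1{A_{ab}}\leq A_{ab}^{2-p}/(2\e)$. Therefore
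\begin{equation}\label{eq:dropped}
(p-1)\big(F'(p)-d(\pi)\big)\leq\frac{Q\nu}{10\,\e}\leq0.04\,Q\nu .
\end{equation}

Next, since $\sum_a(r_a-y_a)=0$,
\begin{equation}\label{eq:chi}
\begin{aligned}
I(\pi)+p\,d(\pi)&=\sum_{\pi_{ab}>0}\pi_{ab}\log\frac{\pi_{ab}}{P_aP_bB_{ab}}\\
&=F(p)+Q\sum_a\chi_a(r_a,u_a),
\end{aligned}
\end{equation}
where
\[
\begin{aligned}
\chi_a(r,u)={}&2u\log y_a+(r-u)\log(r-u)\\
&-2r\log r+r-y_a .
\end{aligned}
\]

Let $a$ be typical. The function $r\mapsto\chi_a(r,u_a^*)$ is concave for $r\geq2u_a^*$, and it vanishes together with its derivative at $r=y_a$. Hence $\chi_a(r_a,u_a^*)\leq0$. For $0\leq u\leq u_a^*$ we also have
\[
-\partial_u\chi_a(r_a,u)=1+\log(r_a-u)-2\log y_a<2 .
\]
It follows that $\chi_a(r_a,u_a)\leq2(u_a^*-u_a)$. The sum of $u_a^*-u_a$ over typical $a$ is the sum of $y_ay_bB_{ab}$ over typical $a$ and atypical $b$, which is at most $0.09\,\nu$. So the typical letters contribute at most $0.18\,\nu$ to the last sum in~\eqref{eq:chi}.

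Let $a$ be atypical. Outside $[0.3,2]$ we have $r-r\log r\leq0.67$, and thus
\[
\chi_a(r_a,0)=r_a-r_a\log r_a-y_a\leq-0.23 .
\]
Adding~\eqref{eq:dropped} to~\eqref{eq:chi}, we conclude that
\[
I(\pi)+d(\pi)\leq R_*(p)+(0.04+0.18-0.23)\,Q\nu\leq R_*(p),
\]
which proves (iii).
\end{proof}

\begin{proof}[Proof of inequality~\eqref{eq:HY}]
Without strictness, this is a case of Russo's Hausdorff--Young inequality for integral operators~\cite{russo}. We follow the usual interpolation proof. We use only that $y=B^{-1}\bm1$ is positive, that $F(p)=-\log Q$, and that the $A_{ab}$ with $a\neq b$ are less than one and not all zero. The argument therefore applies to Theorem~\ref{thm:binary} as well.

Define a matrix function on the strip $0\leq\operatorname{Re}z\leq1$ by
\[
\Gamma_{ab}(z)=\sqrt{y_ay_b}\,\braket{\psi_a|\psi_b}A_{ab}^{p(1-z/2)-1},
\]
with $\Gamma_{ab}=0$ if $A_{ab}=0$. For $\vartheta=2/(1+s)\in(0,1)$, the matrix $Q\,\Gamma(\vartheta)$ has the same non-zero eigenvalues as $\rho_P$. So~\eqref{eq:HY} is equivalent to
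\begin{equation}\label{eq:HY2}
\Tr\Gamma(\vartheta)^{1+s}<\sum_ay_a .
\end{equation}
Both sides are additive over the connected components of the graph of non-orthogonal pairs. An isolated letter contributes one to each side. We may thus assume that the graph is connected and has at least two vertices.

The Stein--Hirschman theorem~\cite[Th.~3.1]{sbt} states that a bounded analytic matrix function on the strip satisfies, in Schatten norms,
\[
\begin{aligned}
\log\|\Gamma(\vartheta)\|_{2/\vartheta}\leq{}&(1-\vartheta)\int\mu_0(t)\log\|\Gamma(it)\|_\infty\,dt\\
&+\vartheta\int\mu_1(t)\log\|\Gamma(1+it)\|_2\,dt ,
\end{aligned}
\]
where $\mu_0$ and $\mu_1$ are strictly positive probability densities on $\mathbb R$. We have $\|\Gamma(1+it)\|_2^2=y^\intercal By=\sum_ay_a$. It therefore suffices to show that $\|\Gamma(it)\|_\infty<1$ for almost all $t$.

The moduli of the entries of $\Gamma(it)$ form the matrix $(\sqrt{y_ay_b}B_{ab})$. This matrix is symmetric and primitive, and it fixes the positive vector $(\sqrt{y_a})$. Hence $\|\Gamma(it)\|_\infty\leq1$. Suppose that $v^\dagger\Gamma(it)v'=1$ for unit vectors $v,v'$. By the Perron--Frobenius theorem, $v$ and $v'$ have no zero entries, and every term $\bar v_a\Gamma_{ab}(it)v'_b$ is non-negative. For a non-orthogonal pair $a\neq b$, the ratio
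\[
\frac{\Gamma_{ab}(it)\,\Gamma_{ba}(it)}{\Gamma_{aa}(it)\,\Gamma_{bb}(it)}=A_{ab}^{2p-ipt}
\]
must then be positive. Since $0<A_{ab}<1$, this happens for only countably many $t$. This proves~\eqref{eq:HY2}.
\end{proof}

\end{document}
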